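# On the Order of Hölder Calmness of Minimizing Sets at Almost All Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klatte and Kummer proved that a growth condition of order $\kappa$, together with regularity of the constraints, makes the argmin mapping Hölder calm of order $1/\kappa$, also at non-isolated minima. We determine how far this order can be improved outside a null set of parameters. We consider problems in $n$ variables that are composed of a $C^k$ mapping and semialgebraic outer data, and we assume Robinson stability of the constraints and growth of order $\kappa\in(1,k]$. Then the critical order is
$$q^*=\frac{k}{k+(\kappa-1)\min\{n,k\}}.$$
Every order below $q^*$ holds at almost all parameters, and in an example every order above $q^*$ fails at all parameters. We also construct a nonlinear program with $C^\infty$ data, MFCQ and uniform quadratic growth for which calmness of the argmin mapping fails at every parameter.

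**Keywords.** Parametric optimization, non-isolated minima, Hölder calmness, growth conditions, quantitative Sard theorem.

**Mathematics Subject Classification.** 49J53, 90C31, 14P10, 58K05.

## 1 Introduction

Let $G:\mathbb R^n\times\mathbb R^m\to\mathbb R^N$ be a $C^k$ mapping with $k\ge2$, let $\theta:\mathbb R^N\to\mathbb R$ be semialgebraic and locally Lipschitz, and let $K\subset\mathbb R^N$ be nonempty, closed and semialgebraic. Our basic model is
$$P(t):\quad f(x,t):=\theta(G(x,t))\to\min_x\quad\text{s.t.}\quad x\in M(t):=\{x\mid G(x,t)\in K\},\tag{1.1}$$
where $t\in\mathbb R^m$. It includes nonlinear, semidefinite and disjunctive programs with $C^k$ data, as well as objectives formed from finitely many $C^k$ functions by maxima and minima. We write $\varphi(t)$ for the infimum value and $\Psi(t)$ for the set of optimal solutions.

For $0<q\le1$, the mapping $\Psi$ is *$q$-order calm* at $(\bar t,\bar x)\in\operatorname{gph}\Psi$ if, for some $\varrho>0$,
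$$\operatorname{dist}(x,\Psi(\bar t))\le\varrho\,\|t-\bar t\|^q\quad\text{for all }(t,x)\in\operatorname{gph}\Psi\text{ near }(\bar t,\bar x).$$
For $q=1$ it is called *calm*. We call a pair $(\bar t,\bar x)\in\operatorname{gph}\Psi$ *$\kappa$-regular* if there are $\beta,c>0$ such that
$$\operatorname{dist}(x,M(t))\le\beta\operatorname{dist}(G(x,t),K)\quad\text{for all }(t,x)\text{ near }(\bar t,\bar x),\tag{1.2}$$
$$f(x,\bar t)\ge\varphi(\bar t)+c\operatorname{dist}^\kappa(x,\Psi(\bar t))\quad\text{for all }x\in M(\bar t)\text{ near }\bar x.\tag{1.3}$$
Condition (1.2) is known as *Robinson stability* [6]. For convex $K$ it follows from Robinson's constraint qualification, hence for nonlinear programs from the Mangasarian–Fromovitz condition (MFCQ); see [10] and [1, Thm. 2.87]. It implies that $M$ is calm and Lipschitz lower semicontinuous at $(\bar t,\bar x)$. Condition (1.3) is the local growth condition of order $\kappa$.

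By a theorem of Klatte and Kummer [8, Thm. 1], $\Psi$ is $\kappa^{-1}$-order calm at every $\kappa$-regular pair. Related estimates are given in [1, 7, 9]. At a single parameter this order cannot be improved, as the function $|x^2-t|$ shows for $\kappa=2$. In this example, however, calmness fails only at $t=0$. We ask whether the worst case is always so rare.

In several settings it is. If $G$ is semialgebraic too, then $\Psi$ is calm outside a lower-dimensional set of parameters [3]. Generic regularity is also known when a linear term in the objective and all right-hand sides are perturbed independently [5, 12]. Further, the unique minimizer of a function that is semiconvex in $(x,t)$ and, in a joint sense, strongly convex in $x$ is calm almost everywhere [11]. These results do not cover non-isolated minima with an arbitrary smooth dependence on the parameter.

For the model (1.1) with $1<\kappa\le k$, we show that the answer is governed by
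$$q^*(n,k,\kappa):=\frac{k}{k+(\kappa-1)\min\{n,k\}}.\tag{1.4}$$
For almost all $\bar t$, the mapping $\Psi$ is calm of every order $q<q^*$ at all $\kappa$-regular pairs $(\bar t,\bar x)$ (Theorem 1). On the other hand, there is a problem in which all pairs are $\kappa$-regular with common constants, and every order $q>q^*$ fails at every parameter (Theorem 2). So, within this class, the order $1/\kappa$ of [8] can be improved almost everywhere exactly when $k>n$. For quadratic growth the critical order is then $k/(k+n)$.

For integer $\kappa$, two additional variables turn the examples into standard nonlinear programs with two constraints and MFCQ (Theorem 3). For $C^\infty$ data, all orders $q<1$ hold almost everywhere at $\kappa$-regular pairs, while calmness may still fail at every parameter.

Theorem 1 rests on Yomdin's method of approximating smooth data by polynomials on small cubes [14, 15]. To reach the order (1.4) we use different scales for $x$ and $t$, and we detect the movement of $\Psi$ by a difference of two Lipschitz regularizations. The examples use a finite version of Whitney's construction of a function with an interval of critical values [13].

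Section 2 contains the tools, Section 3 the positive result, and Section 4 the examples and a discussion of the assumptions.

## 2 Notation and Preliminaries

All spaces carry the maximum norm $\|\cdot\|$, so the closed ball $B(x,r)$ is a *cube of radius $r$*. The Euclidean norm is $\|\cdot\|_2$. The letter $C$ denotes constants that may change from line to line.

A *semialgebraic family* of sets consists of the fibers of one semialgebraic set over a finite-dimensional parameter space. Families of mappings are defined through their graphs. We use the following facts; see [4] for (S1)–(S3) and [15, Ch. 5] for (S4).

* **(S1)** Sets defined by first-order formulas from semialgebraic data are semialgebraic.
* **(S2)** A semialgebraic multifunction has a semialgebraic selection on its domain.
* **(S3)** For a semialgebraic family of mappings of one real variable there is a $C$ such that each domain splits into at most $C$ points and open intervals, with all components $C^1$ and monotone on each interval.
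* **(S4)** For a semialgebraic family of sets $\Sigma\subset\mathbb R^m$ there is a $C$ such that, for $0<\ell'\le\ell$, the part of the boundary of $\Sigma$ in any cube of radius $\ell$ can be covered by $C(\ell/\ell')^{m-1}$ cubes of radius $\ell'$.

We first remove the constraints by the usual exact penalty argument. For $\rho\in\mathbb N$ put
$$\Theta_\rho:=\rho\,\theta+\rho^2\operatorname{dist}(\cdot,K),\qquad H_\rho:=\Theta_\rho\circ G.$$
The function $\Theta_\rho$ is semialgebraic and locally Lipschitz, and $H_\rho(x,t)=\rho\varphi(t)$ for $x\in\Psi(t)$.

**Lemma 1.** *If $(\bar t,\bar x)$ is $\kappa$-regular with $\kappa\ge1$, there is some $\rho\in\mathbb N$ such that, for all $(s,y)$ near $(\bar t,\bar x)$,*
$$H_\rho(y,s)\ge\rho\varphi(s),\qquad H_\rho(y,\bar t)\ge\rho\varphi(\bar t)+2^{\kappa+2}\operatorname{dist}^\kappa(y,\Psi(\bar t)).$$

*Proof.* Let $L$ be a Lipschitz constant of $f$ near $(\bar x,\bar t)$, and assume $c\le1$ in (1.3). By (1.2) there is $y'\in M(s)$ with $e:=\|y-y'\|\le\beta\operatorname{dist}(G(y,s),K)$. Thus $e\to0$ as $(s,y)\to(\bar t,\bar x)$. For $\rho\ge\beta(L+1)$ we get
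$$\rho^{-1}H_\rho(y,s)\ge f(y',s)+e\ge\varphi(s).$$
If $s=\bar t$ and $e\le1$, then (1.3) gives
$$f(y',\bar t)+e-\varphi(\bar t)\ge c\big(\operatorname{dist}^\kappa(y',\Psi(\bar t))+e^\kappa\big)\ge2^{1-\kappa}c\operatorname{dist}^\kappa(y,\Psi(\bar t)).$$
It remains to require $\rho\ge2^{2\kappa+1}/c$ as well. $\square$

The next lemma says that a small semialgebraic function can change quickly only on a thin set of parameters. Its selection argument is familiar in tame geometry, cf. [2, 15].

**Lemma 2.** *Fix $\Lambda\ge1$ and a semialgebraic family of continuous functions $U:Z\times\mathbb R^m\to\mathbb R$, where $Z\subset\mathbb R^D$ may depend on the member. There is a constant $C$ with the following property. Suppose that a member satisfies, for some $R>0$,*
$$Z\subset B(0,R),\qquad|U|\le\Lambda R,\qquad|U(z,\sigma)-U(z',\sigma)|\le\Lambda\|z-z'\|\quad\forall z,z',\sigma.$$
*Let $b,h>0$ and $\max\{R/b,h\}\le\ell'\le\ell$. Then, for every $t_0$, the set*
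$$A:=\{t\in B(t_0,\ell)\mid\exists z\in Z\ \exists s\in B(t,h):\ |U(z,t)-U(z,s)|\ge bh\}$$
*can be covered by $C(\ell/\ell')^{m-1}$ cubes of radius $\ell'$.*

*Proof.* Let $\Sigma_i$ be the set of all $\sigma$ such that, for some $z\in Z$, the derivative $\partial U(z,\sigma)/\partial\sigma_i$ exists and has absolute value at least $b/m$. By (S1) these sets form semialgebraic families.

Given $t\in A$ with associated $z$ and $s$, join $t$ to $s$ inside $B(t,h)$ by $m$ axis-parallel segments of length at most $h$. On one of them $U(z,\cdot)$ changes by at least $bh/m$. By (S3) and the mean value theorem, this segment meets some $\Sigma_i$. Hence $A$ lies within distance $h$ of $\bigcup_i\Sigma_i\cap B(t_0,2\ell)$.

Consider a line $\sigma(\tau)$ parallel to the $i$-th axis, with $\sigma_i(\tau)=\tau$. For $\sigma(\tau)\in\Sigma_i$ choose a point $z(\tau)$ as in the definition of $\Sigma_i$. By (S2), this can be done semialgebraically in $\tau$, the line and the member. Put $u(\tau):=U(z(\tau),\sigma(\tau))$ and apply (S3) to $(z,u)$. On each resulting interval we have, for small $|\delta|$,
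$$|U(z(\tau),\sigma(\tau+\delta))-U(z(\tau),\sigma(\tau))|\le|u(\tau+\delta)-u(\tau)|+\Lambda\|z(\tau+\delta)-z(\tau)\|.$$
Therefore $b/m\le|u'|+\Lambda\sum_j|z_j'|$. The functions $u$ and $z_j$ are monotone there and bounded by $\Lambda R$, so the interval has length at most $CR/b\le C\ell'$. By Fubini's theorem, $\Sigma_i\cap B(t_0,4\ell)$ has volume at most $C\ell^{m-1}\ell'$.

Now take a grid of cubes of radius $\ell'$, and consider those that meet $\Sigma_i\cap B(t_0,2\ell)$. They lie in $B(t_0,4\ell)$. By the volume bound, at most $C(\ell/\ell')^{m-1}$ of them are contained in $\Sigma_i$. The others meet the boundary of $\Sigma_i$, and (S4) gives the same bound for their number. Since $h\le\ell'$, passing to $h$-neighborhoods changes only the constant. $\square$

## 3 Hölder Calmness at Almost All Parameters

Let $1<\kappa\le k$. Fix $p\in(1,\kappa)$, a function $H=H_\rho$, and cubes $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$. With $\varepsilon\in(0,1)$ we associate the numbers
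$$h=\varepsilon^p,\quad a=\varepsilon^{\kappa-1},\quad b=\varepsilon^{\kappa-p},\quad r=a^{1/(k-1)},\quad T=b^{1/(k-1)}.\tag{3.1}$$
Then $h<\varepsilon\le r<T$ and $a\varepsilon=bh=\varepsilon^\kappa$, and $T\to0$ as $\varepsilon\to0$. The numbers $r$ and $T$ will be the scales in $x$ and $t$.

Let $E(\varepsilon)$ be the set of all $t\in Y$ for which there are $x\in X$, $x'\in B(x,2\varepsilon)$ and $s\in B(t,h)$ such that, for all $y\in B(x,4r)$,
$$H(y,s)\ge H(x,s),\qquad H(y,t)+8a\|y-x\|\ge H(x',t)+4a\varepsilon.\tag{3.2}$$
These inequalities will arise when a minimizer for $s$ has distance about $\varepsilon$ from $\Psi(t)$.

**Lemma 3.** *For every $\gamma>0$ there is a $C$ such that, for small $\varepsilon$, the outer Lebesgue measure of $E(\varepsilon)$ is at most $C\varepsilon^{\alpha-\gamma}$, where*
$$\alpha:=\frac{k(p-1)-n(\kappa-1)}{k-1}.$$

*Proof.* Only values of $G$ on a fixed bounded set occur in (3.2). After composing $\Theta_\rho$ with the projection onto a large cube, we may thus write $H=\Theta\circ G$ with $\Theta$ semialgebraic and globally Lipschitz.

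Cover $X$ by $Cr^{-n}$ cubes $B(x_0,r)$ with $x_0\in X$, and fix one of them. Let $E_0$ be the part of $E(\varepsilon)$ for which $x$ can be chosen in this cube. Put
$$Q:=B(x_0,3r),\qquad\ell_*:=r^k/b.$$
Then $x,x'\in Q\subset B(x,4r)$ for the points in question. Moreover, $\ell_*=T(r/T)^k=rh/\varepsilon\ge h$.

*Step 1: one refinement of a covering.* We claim that if
$$\max\{\ell_*,\ell^k/b\}\le\ell'\le\ell\le T,\tag{3.3}$$
then each set $E_0\cap B(t_0,\ell)$ can be covered by $C(\ell/\ell')^{m-1}$ cubes of radius $\ell'$.

Assume that this set is nonempty, and put $\lambda:=\max\{\ell,r\}\le T$. Let $P$ be the Taylor polynomial of degree $k$ of $G$ at $(x_0,t_0)$, and let $\Delta:=G-P$. On the cube of radius $3\lambda$ around $(x_0,t_0)$, the derivatives of $\Delta$ of order $j\le k$ are $o(\lambda^{k-j})$. Here and below, $o(\cdot)$ refers to $\varepsilon\to0$. It is uniform in all other choices, because $D^kG$ is uniformly continuous on bounded sets.

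Take $t\in E_0\cap B(t_0,\ell)$ with associated $x,x',s$, and note that $s\in B(t_0,2\ell)$. Let $w$ be the Taylor polynomial of degree $k-1$ of $\Delta(\cdot,t)$ at $x$. For $y\in Q$ and $\sigma\in\{t,s\}$,
$$\|G(y,\sigma)-P(y,\sigma)-w(y)\|\le\|\Delta(y,\sigma)-\Delta(y,t)\|+\|\Delta(y,t)-w(y)\|\le o(1)\big(\lambda^{k-1}h+\|y-x\|^k\big).$$
We have $\lambda^{k-1}h\le bh=a\varepsilon$ and $\|y-x\|^{k-1}\le4^{k-1}a$. For small $\varepsilon$ it follows that
$$|H(y,\sigma)-\Theta(P(y,\sigma)+w(y))|\le\tfrac a6(\varepsilon+\|y-x\|)\qquad(y\in Q,\ \sigma\in\{t,s\}).\tag{3.4}$$
Using multi-indices $I$, write $w(y)=\sum_{|I|<k}w_I((y-x_0)/r)^I$. Since $\sup_Q\|w\|=o(\lambda^k)$, we have $\|w_I\|\le\lambda^k$ for small $\varepsilon$. Thus the pair $(x,w)$ is encoded by the point
$$z:=\big(a(x-x_0),(w_I)_I\big)\in Z:=B(0,r^k)\times B(0,\lambda^k).$$

Conversely, every $z\in Z$ encodes a pair $(x,w)$. For all $z\in Z$ and $\sigma\in\mathbb R^m$ define
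$$e_\mu(z,\sigma):=\min_{y\in Q}\big\{\Theta(P(y,\sigma)+w(y))+\mu a\|y-x\|\big\},\qquad U:=e_9-e_1.$$
By (S1), these continuous functions $U$ belong to one semialgebraic family, with parameters $x_0,r,a,\lambda$ and the coefficients of $P$. They satisfy $0\le U\le32ar\le32\lambda^k$. They are also Lipschitz in $z$, with a constant depending only on $\Theta$, $n$ and $k$.

For the point $z$ associated with $t$, the estimates (3.2) and (3.4) give
$$\begin{aligned}
e_9(z,s)&\le H(x,s)+\tfrac16a\varepsilon,&\qquad e_1(z,s)&\ge H(x,s)-\tfrac16a\varepsilon,\\
e_1(z,t)&\le H(x',t)+\tfrac52a\varepsilon,&\qquad e_9(z,t)&\ge H(x',t)+\tfrac{23}6a\varepsilon.
\end{aligned}$$
The two upper bounds come from the choices $y=x$ and $y=x'$. Hence
$$U(z,t)-U(z,s)\ge\tfrac43a\varepsilon-\tfrac13a\varepsilon=bh.$$
By (3.3), Lemma 2 applies with $R=\lambda^k$ and proves the claim.

*Step 2: iteration.* Put $\ell_j:=\max\{T\varepsilon^{j\gamma},\ell_*\}$ for $j\ge1$. Since $\ell_*/T$ is a fixed positive power of $\varepsilon$, we have $\ell_J=\ell_*$ for some $J$ independent of $\varepsilon$. As long as $\ell_j>\ell_*$,
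$$\ell_j^k/b=\ell_j(\ell_j/T)^{k-1}\le\ell_j\varepsilon^\gamma\le\ell_{j+1},$$
so (3.3) holds for $(\ell,\ell')=(\ell_j,\ell_{j+1})$.

Cover $Y$ by $C\ell_1^{-m}$ cubes of radius $\ell_1$ and apply Step 1 at most $J$ times. This covers $E_0$ by $C\ell_1^{-m}(\ell_1/\ell_*)^{m-1}$ cubes of radius $\ell_*$. Their total volume is at most $C\ell_*/\ell_1\le C\varepsilon^{-\gamma}(r/T)^k$. Summing over $x_0$ gives the assertion, because $r^{-n}(r/T)^k=\varepsilon^\alpha$. $\square$

**Theorem 1.** *Consider the model (1.1), and let $1<\kappa\le k$. There is a Lebesgue null set $\mathcal N\subset\mathbb R^m$ such that $\Psi$ is $q$-order calm at every $\kappa$-regular pair $(\bar t,\bar x)$ with $\bar t\notin\mathcal N$, for all $0<q<q^*(n,k,\kappa)$.*

*Proof.* If $n\ge k$, then $q^*=1/\kappa$ and [8, Thm. 1] applies. Let $n<k$. It suffices to treat rational $q\in(1/\kappa,q^*)$. For $p=1/q$ we have $p\in(1,\kappa)$, and the number $\alpha$ in Lemma 3 is positive. Take $\gamma=\alpha/2$. By the Borel–Cantelli lemma, the points lying in $E(2^{-j})$ for infinitely many $j$ form a null set. Let $\mathcal N$ be the union of these null sets over all such $q$, all $\rho\in\mathbb N$, and all cubes $X,Y$ with center $0$ and integer radius.

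Suppose that $(\bar t,\bar x)$ is $\kappa$-regular and that $\Psi$ is not $q$-order calm there. We show that $\bar t\in\mathcal N$. Choose $\rho$ by Lemma 1, and choose $X,Y$ with $\bar x,\bar t$ in their interiors. There are pairs $(s,x)\in\operatorname{gph}\Psi$ arbitrarily close to $(\bar t,\bar x)$ with
$$\operatorname{dist}(x,\Psi(\bar t))>2\|s-\bar t\|^q.$$
For such a pair, let $x'\in\Psi(\bar t)$ be nearest to $x$, and choose $\varepsilon=2^{-j}$ with $\varepsilon\le\|x-x'\|<2\varepsilon$. Then $\|s-\bar t\|\le\varepsilon^p=h$.

As $(s,x)\to(\bar t,\bar x)$, both $\varepsilon$ and $r$ tend to zero, so Lemma 1 eventually applies to all $y\in B(x,4r)$. It gives the first inequality in (3.2), since $H(x,s)=\rho\varphi(s)$. It also gives
$$H(y,\bar t)\ge H(x',\bar t)+2^{\kappa+2}\operatorname{dist}^\kappa(y,\Psi(\bar t)).$$
If $\|y-x\|\le\varepsilon/2$, the last term is at least $4\varepsilon^\kappa=4a\varepsilon$. Otherwise $8a\|y-x\|\ge4a\varepsilon$. So the second inequality in (3.2) holds with $t=\bar t$. Hence $\bar t\in E(2^{-j})$ for infinitely many $j$. $\square$

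**Note.** The constants and neighborhoods in (1.2) and (1.3) may depend arbitrarily on $(\bar t,\bar x)$. No growth condition is required at neighboring parameters. $\diamond$

**Corollary 1.** *Let $G\in C^\infty$ in (1.1). For almost all $\bar t$, the mapping $\Psi$ is calm of every order $q<1$ at each pair $(\bar t,\bar x)$ that is $\kappa$-regular for some $\kappa\ge1$.*

*Proof.* Condition (1.3) persists when $\kappa$ is increased, and $q^*(n,k,\kappa)\to1$ as $k\to\infty$. Apply Theorem 1 to all integers $2\le\kappa\le k$. $\square$

## 4 Examples with Failure at Every Parameter

In this section $m=1$. For larger $m$, let the data depend on $t_1$ only. The minimizing sets will have small holes that move quickly, and the task is to have such a hole present at every parameter.

Fix $\chi\in C^\infty(\mathbb R^n)$ with $0\le\chi\le1$, $\chi=1$ on $B(0,1)$ and $\chi=0$ outside $B(0,2)$. The first lemma adapts the idea of [13].

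**Lemma 4.** *Let $0<d<\min\{n,k\}$ with $d\notin\mathbb N$. There are a constant $C$ and arbitrarily small $r\in(0,1)$ with $r^{-d}\in\mathbb N$ for which the following exist: pairwise disjoint cubes $B(x^i,2r)\subset B(0,1)$, $0\le i<r^{-d}$, and a function $W\in C^\infty(\mathbb R^n)$ such that*
$$W(x)=ir^d+r^{d-1}(x_1-x_1^i)\quad\text{on }B(x^i,r),\tag{4.1}$$
$$\sup\|D^jW\|\le Cr^{-j(1-d/k)}\quad(1\le j\le k).\tag{4.2}$$

*Proof.* Choose an integer $A$ so large that $\lambda:=A^{-n/d}<1/(2A)$. Divide $B(0,1)$ into $A^n$ equal cubes with centers $v^0,\dots,v^{A^n-1}$. For a word $\omega=(i_1,\dots,i_l)$ with digits in $\{0,\dots,A^n-1\}$, put
$$x^\omega:=\sum_{j=1}^l\lambda^{j-1}v^{i_j},\qquad\chi_\omega(x):=\chi\big((x-x^\omega)/\lambda^l\big).$$
For fixed $l$, the cubes $B(x^\omega,2\lambda^l)$ are pairwise disjoint. Each lies in $B(x^{\omega'},\lambda^{l-1})$, where $\omega'$ is $\omega$ without its last digit. For $J\in\mathbb N$ let $r:=\lambda^J$ and
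$$W(x):=\sum_{l=1}^J\ \sum_{\omega=(i_1,\dots,i_l)}i_l\lambda^{dl}\chi_\omega(x)+r^{d-1}\sum_{\omega\text{ of length }J}(x_1-x_1^\omega)\chi_\omega(x).$$
Read a word of length $J$ as an integer $i$ in base $A^n=\lambda^{-d}$. On the corresponding cube $B(x^i,r)$, the cutoffs of its initial segments equal $1$ and all others vanish. This proves (4.1).

Since $d\notin\mathbb N$, we have $\|D^jW\|\le C\sum_{l\le J}\lambda^{l(d-j)}\le C\max\{1,r^{d-j}\}$. For $j\le k$ this implies (4.2). $\square$

**Lemma 5.** *Let $1<\kappa\le k$, $q^*(n,k,\kappa)<q\le1$ and $\eta>0$, and let $V\subset\mathbb R^n$ be a cube of positive radius. There are $\varepsilon\in(0,1)$ and functions $g_1,g_2,g_3\in C^\infty(\mathbb R^n\times\mathbb R)$ that vanish for $x\notin V$, have all partial derivatives of orders $0,\dots,k$ bounded by $\eta$, and have the following properties. With $g:=\min\{g_1,g_2,g_3\}$, for every $t\in\mathbb R$:*

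*(a) $\max\{0,g(x,t)\}\ge\operatorname{dist}^\kappa(x,\{y\mid g(y,t)\le0\})$ for all $x$;*

*(b) there are $\xi\in V$ and $s\in\mathbb R$ such that*
$$|s-t|^q\le\eta\varepsilon,\qquad g_1(\xi,s)=0,\qquad g(\cdot,t)\ge\varepsilon^\kappa\ \text{ on }B(\xi,\varepsilon).$$

*Proof.* By (1.4), there is a non-integer $d\in(0,\min\{n,k\})$ with
$$q\big(1+(\kappa-1)d/k\big)>1.\tag{4.3}$$
Take $r$, $x^i$ and $W$ from Lemma 4, and let $0<\varepsilon_0\le r/(4\sqrt n)$. Put
$$T:=r^{1-d/k},\qquad\delta:=r^{d-1}\varepsilon_0\le\tfrac14,\qquad\psi(x,t):=W(x)-t/T.$$
With $\zeta(y):=(1-\|y\|_2^2)\chi(y)$, define
$$\hat g_{1,2}(x,t):=T^k\chi(x)\big(\sin\pi\delta\pm\sin\pi\psi(x,t)\big),\qquad\hat g_3(x,t):=r^k\sum_i\zeta\big((x-x^i)/r\big).$$
These functions vanish for $x\notin B(0,2)$. By (4.2), the derivatives of $\psi$ of order $j$, $1\le j\le k$, are bounded by $CT^{-j}$. So the chain and product rules bound all derivatives of $\hat g_1,\hat g_2,\hat g_3$ up to order $k$ by a constant $C_0$ independent of $r$ and $\varepsilon_0$.

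*Growth.* Let $\hat g:=\min_j\hat g_j$ and $S(t):=\{y\mid\hat g(y,t)\le0\}$. We have $\hat g(x,t)>0$ exactly when, for some $i$, both numbers
$$d_1:=r^{1-d}\big(\delta-\operatorname{dist}(\psi(x,t),\mathbb Z)\big),\qquad d_2:=r-\|x-x^i\|_2$$
are positive. The function $\sin\pi u$ has slope at least $2$ on $[0,\frac14]$, and $T^kr^{d-1}=r^{k-1}$. Hence, in this case,
$$\hat g(x,t)\ge r^{k-1}\min\{2d_1,d_2\}.\tag{4.4}$$
Move $x$ by $d_1$ parallel to the first axis, in the direction in which $\operatorname{dist}(\psi,\mathbb Z)$ increases. By (4.1), we either leave the open Euclidean ball of radius $r$ around $x^i$ or reach $\operatorname{dist}(\psi,\mathbb Z)=\delta$. Either way we meet $S(t)$. A radial move by $d_2$ meets $S(t)$ too. Since $d_1\le\varepsilon_0$, we obtain for all $x$ and $t$
$$\operatorname{dist}(x,S(t))\le\varepsilon_0,\qquad\max\{0,\hat g(x,t)\}\ge r^{k-1}\operatorname{dist}(x,S(t)).\tag{4.5}$$

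*A hole for every $t$.* By (4.1), the values of $W$ at the points $x^i+(u,0,\dots,0)$ with $|u|\le r/2$ and $0\le i<r^{-d}$ fill a closed interval of length $1$. So, for given $t$, one of these points $\hat\xi$ satisfies $\psi(\hat\xi,t)\in\mathbb Z$. On $B(\hat\xi,\varepsilon_0/2)$ we have $d_1\ge\varepsilon_0/2$ and $d_2\ge3r/8\ge\varepsilon_0$. Thus (4.4) yields
$$\hat g(\cdot,t)\ge r^{k-1}\varepsilon_0\quad\text{on }B(\hat\xi,\varepsilon_0/2).\tag{4.6}$$
For one of the two parameters $s=t\pm T\delta$ we have $\sin\pi\psi(\hat\xi,s)=-\sin\pi\delta$, that is, $\hat g_1(\hat\xi,s)=0$.

*Scaling.* Choose $B(x_0,2\tau)\subset V$ with $0<\tau\le1$. Choose $\mu>0$, independently of $r$, such that $\mu C_0\tau^{-k}\le\eta$ and $\mu^{1/(\kappa-1)}\le1/(4\sqrt n)$. Now specify $\varepsilon_0$ by
$$\varepsilon_0^{\kappa-1}=\mu r^{k-1}.$$
This is compatible with $\varepsilon_0\le r/(4\sqrt n)$ because $\kappa\le k$. Set
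$$g_j(x,t):=\mu\,\hat g_j\big((x-x_0)/\tau,t\big),\qquad\xi:=x_0+\tau\hat\xi,\qquad\varepsilon:=\tau\varepsilon_0/2.$$
The assertions on supports and derivatives hold by construction. By (4.5),
$$\mu\max\{0,\hat g(x,t)\}\ge\varepsilon_0^{\kappa-1}\operatorname{dist}(x,S(t))\ge\operatorname{dist}^\kappa(x,S(t)),$$
which gives (a) since $\tau\le1$. By (4.6), $g(\cdot,t)\ge\varepsilon_0^\kappa\ge\varepsilon^\kappa$ on $B(\xi,\varepsilon)$. Finally,
$$|s-t|=T\delta=(r^{k-1})^{d/k}\varepsilon_0=\mu^{-d/k}\varepsilon_0^{\,1+(\kappa-1)d/k}.$$
By (4.3), $|s-t|^q\le\eta\varepsilon$ if $r$ is small enough, and this choice of $r$ does not depend on $t$. $\square$

**Theorem 2.** *Let $n\ge1$ and $1<\kappa\le k$. There are $G_1,G_2,G_3\in C^k(\mathbb R^n\times\mathbb R)$ such that the unconstrained problem*
$$f(x,t):=\max\{0,\min\{G_1(x,t),G_2(x,t),G_3(x,t)\}\}\to\min_x$$
*has the following properties for every $t\in\mathbb R$:*

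*(i) $\varphi(t)=0$, $0\in\Psi(t)$, and $f(x,t)\ge\operatorname{dist}^\kappa(x,\Psi(t))$ for all $x$;*

*(ii) $\Psi$ is not $q$-order calm at $(t,0)$ for any $q>q^*(n,k,\kappa)$.*

*There are also $C^\infty$ functions $G_1,G_2,G_3$ such that, for every $t$, (i) holds and $\Psi$ is not calm at $(t,0)$.*

*Proof.* For $\nu\ge1$ let $V_\nu$ be the cube with center $(4^{-\nu},0,\dots,0)$ and radius $4^{-\nu}/2$. These cubes are pairwise disjoint and do not contain $0$. Choose $q_\nu\in(q^*,1]$ with $q_\nu\to q^*$. Apply Lemma 5 with $q_\nu$, $\eta=2^{-\nu}$ and $V_\nu$ to obtain $\varepsilon_\nu$ and functions $g_j^\nu$. Put $G_j:=\sum_\nu g_j^\nu$. The series converge uniformly together with their derivatives up to order $k$, so $G_j\in C^k$.

On $V_\nu$ we have $f=\max\{0,g^\nu\}$, and $f=0$ outside these cubes. Since $g^\nu$ vanishes on the boundary of $V_\nu$, a point of $\{y\mid g^\nu(y,t)\le0\}$ nearest to $x\in V_\nu$ lies in $V_\nu$, hence in $\Psi(t)$. So (a) implies (i).

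Fix $t$ and $q\in(q^*,1]$, and take $\xi_\nu,s_\nu$ from (b). Then $\xi_\nu\in\Psi(s_\nu)$ and $\xi_\nu\to0$. Moreover, $|s_\nu-t|\le2^{-\nu}$ and $\operatorname{dist}(\xi_\nu,\Psi(t))\ge\varepsilon_\nu>0$. As soon as $q_\nu\le q$,
$$\varepsilon_\nu\ge2^\nu|s_\nu-t|^{q_\nu}\ge2^\nu|s_\nu-t|^q.\tag{4.7}$$
This proves (ii).

For the last assertion, use Lemma 5 in the $\nu$-th cube with $k+\nu$ in place of $k$ and with $q_\nu=1$. Then $G_j\in C^\infty$, and (4.7) holds with $q=1$. $\square$

The problem in Theorem 2 has the form (1.1) with $K=\mathbb R^3$, and all pairs in $\operatorname{gph}\Psi$ are $\kappa$-regular. So the number $q^*$ in Theorem 1 cannot be increased for any admissible $n$, $k$ and $\kappa$. We now turn to standard nonlinear programs.

**Theorem 3.** *Let $n\ge3$, and let $\kappa$ be an integer with $2\le\kappa\le k$. There is a function $G_1\in C^k(\mathbb R^{n-2}\times\mathbb R)$ such that the program*
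$$u\to\min_{(z,y,u)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R}\quad\text{s.t.}\quad u\ge0,\quad u\ge G_1(z,t)-y^\kappa\tag{4.8}$$
*has the following properties for every $t\in\mathbb R$:*

*(i) MFCQ holds at all feasible points, $0\in\Psi(t)$, and $u\ge2^{1-\kappa}\operatorname{dist}^\kappa((z,y,u),\Psi(t))$ for all feasible points with $u\le1$;*

*(ii) $\Psi$ is not $q$-order calm at $(t,0)$ for any $q>q^*(n-2,k,\kappa)$.*

*There is also a $C^\infty$ function $G_1$ such that, for every $t$, (i) holds and $\Psi$ is not calm at $(t,0)$.*

*Proof.* Take $G_1$ from either construction in the proof of Theorem 2, with $n-2$ in place of $n$. The direction $(0,0,1)$ verifies MFCQ. Since $G_1(0,t)=0$, the origin is optimal, and
$$\Psi(t)=\{(z,y,0)\mid y^\kappa\ge G_1(z,t)\}.$$
Let $(z,y,u)$ be feasible with $u\le1$. If $y^\kappa\ge G_1(z,t)$, put $y'=y$. Otherwise let $y'$ be a real solution of $(y')^\kappa=G_1(z,t)$ nearest to $y$. In both cases $(z,y',0)\in\Psi(t)$ and
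$$|y-y'|^\kappa\le2^{\kappa-1}|y^\kappa-(y')^\kappa|\le2^{\kappa-1}u.$$
Together with $u^\kappa\le u$, this gives (i).

With $\xi_\nu,s_\nu,\varepsilon_\nu$ as before, we have $(\xi_\nu,0,0)\in\Psi(s_\nu)$. By Lemma 5(b), every $(z,y,0)\in\Psi(t)$ satisfies $\|z-\xi_\nu\|>\varepsilon_\nu$ or $y^\kappa\ge\varepsilon_\nu^\kappa$. Hence $\operatorname{dist}((\xi_\nu,0,0),\Psi(t))\ge\varepsilon_\nu$, and (4.7) proves the remaining assertions. $\square$

**Remark 1.** Since $|G_1|\le1$, the proof remains valid if the constraints $-1\le z_i\le1$ and $-1\le y\le1$ are added to (4.8). MFCQ is then verified by the direction $(-z,-y,L)$ with large $L$, and all sets $\Psi(t)$ are compact.

For $\kappa=2$, the hypotheses of [8, Cor. 2] now hold at every parameter. If $n\ge k+2$, the order $\frac12$ obtained there is the best possible one at every parameter of this single $C^k$ program.

Under quadratic growth and the linear independence constraint qualification, programs with $C^{1,1}$ data have calm minimizing sets; see [7, Thm. 3.3] and the discussion in [8, Sect. 3]. Our $C^\infty$ example shows that under MFCQ this conclusion can fail at all parameters, already with three variables. $\diamond$

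**Remark 2.** In [8, Thm. 1], the mapping $M$ only has to be calm and Lipschitz lower semicontinuous. This would not suffice for Theorem 1 or Corollary 1. Indeed, take $f$ from Theorem 2 with $n=k\ge\kappa$. The closed set $\{(x,u,t)\mid u\ge f(x,t)\}$ is the zero set of a $C^\infty$ function $\Gamma$. Consider the problem of minimizing $u$ subject to $\Gamma(x,u,t)=0$.

Its feasible set mapping is Lipschitz in the Hausdorff distance, because $f$ is Lipschitz in $t$, and (1.3) holds at all optimal pairs. Yet every order $q>1/\kappa$ fails at every parameter. So smoothness helps only when a condition such as (1.2) ties the feasible set to its description. $\diamond$

**Remark 3.** Three questions are not settled here. For $n<k$, we do not decide whether the order $q^*$ itself holds almost everywhere. For standard nonlinear programs with $n\ge3$ variables, MFCQ and integer $\kappa\in[2,k]$, Theorems 1 and 3 place the critical order between $q^*(n,k,\kappa)$ and $q^*(n-2,k,\kappa)$, and these bounds agree only for $n\ge k+2$. Finally, we have not treated growth of order $\kappa>k$. $\diamond$
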